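\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\SP}{\mathsf{P}}
\newcommand{\tP}{\widetilde{\mathsf{P}}}
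\newcommand{\tmu}{\tilde\mu}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\mf}{\mathfrak{m}}
\DeclareMathOperator{\sgn}{sgn}

\title{Gaussian inequivalence for CNN with non-Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide convolutional network with i.i.d.\ weights converges to a Gaussian
process whether or not its weights are Gaussian. We ask whether a single
realization of this process still reveals the law of the first-layer weights.
For ReLU networks with local filters having at least three entries, we show
that it does, however large the depth: different laws give mutually singular
Gaussian measures. Without pooling, and from two hidden layers on, this holds
for all centered laws of finite variance. With max or average pooling it holds,
up to a reflection, for laws without atoms, and on colour images it separates
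the Gaussian law from every other one. For filters with two entries we construct
non-Gaussian weights whose limit is exactly that of Gaussian weights.
\end{abstract}

\noindent\textbf{Keywords:} convolutional neural network; infinite-width limit;
singularity of Gaussian measures; characterization of distributions.

\noindent\textbf{MSC2020:} Primary 60G30; 60G15. Secondary 62E10; 68T07.

\bigskip

Wide random neural networks are close to Gaussian processes. This is classical
for fully connected networks \cite{Neal,Lee,Matthews} and for convolutional
neural networks (CNNs) \cite{Garriga,Novak}, and it persists for non-Gaussian
weights \cite{Hanin,GolikovYang}, with explicit rates \cite{Celli,GKR}.
Bassetti and De Palma \cite{BDP} recently proved it in the space of continuous
functions, for CNNs with pooling and with weights having finitely many moments.

Their limit is a Gaussian measure on function space. Apart from a scale factor,
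the only trace of the weights in its definition is the law $\mu$ of the first
layer. It is known that the covariance can depend on $\mu$ \cite{Hanin}, but
there are reasons to expect the dependence to be weak. For ReLU networks it
disappears on spread-out inputs as the input dimension grows, and the normalized
kernel tends to a constant as the depth grows \cite{Tsuchida}. Moreover,
different covariances may define equivalent Gaussian measures, whose sample
paths have the same almost sure properties.

This note addresses the following question: \emph{can two weight laws be told
apart from one realization of the infinitely wide network?} In the language of
spatial statistics \cite{Stein}, we ask whether the infinite-dimensional
parameter $\mu$ is microergodic. To our knowledge the question has not been
considered before.

Theorem~\ref{thm:main} gives a positive answer for ReLU networks of arbitrary
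depth whose first-layer filters have at least three entries. For instance, in a
standard CNN on colour images, uniform or binary weights lead to a limit that is
singular with respect to the limit for Gaussian weights.
Theorem~\ref{thm:sharp} shows that two entries are not enough, and that one
hidden layer can conceal features of $\mu$ which two hidden layers reveal.

The proof probes the network at an input that vanishes on exactly one
first-layer patch. The limit has a kink there, which carries the covariance of
the first-layer features multiplied by an unknown factor coming from the deeper
layers. From one sample path we extract infinitely many asymptotically
independent measurements of this kink. They determine the angular distribution
of a random filter, weighted by its squared norm, and a functional equation for
Mellin transforms then determines $\mu$.

Section~\ref{sec:setup} contains the model, the results and a comparison with
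earlier work. All proofs are in Section~\ref{sec:proofs}.

\section{Convolutional neural networks and Gaussian inequivalence}
\label{sec:setup}

We use the formalism of \cite{BDP}. There are $L\ge1$ hidden layers and no
biases. Layer $\ell$ has $C_\ell$ channels, a finite set of sites
$\Lambda_\ell$, and a mask $\CM_\ell$ with $M_\ell$ elements. Starting from
$h^{(0)}(\bx)=\bx\in\RE^{C_0\times\Lambda_0}$, set
\[
h^{(\ell+1)}_{c,i}(\bx)=\frac1{\sqrt{M_\ell C_\ell}}\sum_{c'=1}^{C_\ell}
\sum_{m\in\CM_\ell}W^{(\ell)}_{m,c',c}\,
T^{(i,\ell)}_m\bigl(h^{(\ell)}_{c',:}(\bx)\bigr),\qquad \ell=0,\dots,L .
\]
A first-layer filter thus has
\[
D:=C_0M_0
\]
entries. The input set $\CX$ is a compact neighbourhood of the origin.

\begin{assumption}[Weights]\label{A:weights}
The weights are independent and centered. Those of layer $\ell$ are identically
distributed, with variance $\mf_2^{(\ell)}\in(0,\infty)$. We write $\mu$ for the
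law of $W^{(0)}_{m,c',c}/(\mf_2^{(0)})^{1/2}$.
\end{assumption}

\begin{assumption}[ReLU architecture]\label{A:arch}
The sets $\Lambda_0,\Lambda_1,\CM_0$ are contained in $\mathbb Z^d$, and
$T_m^{(j,0)}(u)$ equals $u_{j+m}$ if $j+m\in\Lambda_0$ and $0$ otherwise. For
$\ell=1,\dots,L$, a family of disjoint nonempty subsets of $\Lambda_\ell$, called
windows, is given. Each $(i,m)\in\Lambda_{\ell+1}\times\CM_\ell$ is assigned a set
$Q=Q(i,m)$, which is either a window or empty, and no window occurs twice for a
fixed $i$ or for a fixed $m$. We have $T_m^{(i,\ell)}=0$ if $Q$ is empty, and
otherwise
\[
T_m^{(i,\ell)}(u)=\max_{k\in Q}\,(u_k)_+
\qquad\text{or}\qquad
T_m^{(i,\ell)}(u)=\frac1{|Q|}\sum_{k\in Q}(u_k)_+ ,
\]
the choice depending only on $\ell$.
\end{assumption}

This covers stride, dilation, zero padding, non-overlapping max and average
pooling, and dense layers. We call the sites of $\Lambda_0$ \emph{pixels} and
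those of the other layers \emph{neurons}. We write $k\to i$, and say that $k$
\emph{feeds} $i$, if $k\in Q(i,m)$ for some $m$. Receptive fields are defined by
$R(j)=(j+\CM_0)\cap\Lambda_0$ in the first layer and by
$R(i)=\bigcup_{k\to i}R(k)$ afterwards. The lattice $\mathbb Z^d$ is ordered
lexicographically.

\begin{assumption}[Locality]\label{A:local}
There is a path $o=o_1\to o_2\to\dots\to o_{L+1}$, with $o_\ell\in\Lambda_\ell$,
such that:
\begin{itemize}
\item[(i)] $o$ is the first site of its window $Q_o$, and
$j+\CM_0\subset\Lambda_0$ for all $j\in Q_o$;
\item[(ii)] $o$ is the only neuron of layers $1,\dots,L$ whose receptive field is
contained in $R(o)$.
\end{itemize}
\end{assumption}

In a standard CNN one takes $o$ away from the border of the image. Condition (ii)
then only requires that no hidden neuron of the second layer be fed by $o$ alone.
The next assumption is used in one part of the main theorem.

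\begin{assumption}[Depth without pooling]\label{A:deep}
We have $L\ge2$ and all windows are singletons. For some $2\le\ell\le L$ there are
pixels $p,p'\in R(o_\ell)$ and a set $S\subset R(o)$ with $C_0|S|\ge2$ such that
no $R(j)$, $j\in\Lambda_1$, meets two of the sets $S$, $\{p\}$, $\{p'\}$.
\end{assumption}

If the first two layers use $k\times k$ filters with $k\ge2$ and stride one, on a
large enough image, the last condition holds with $\ell=2$. Take $o$ at the top
left of the sites feeding $o_2$, let $S$ be the top row of $R(o)$, and let $p,p'$
be the bottom corners of $R(o_2)$.

\subsection{Singularity of the functional limits}

Let $\CU^{(1)}=h^{(1)}_{1,:}$, and let $\CU^{(\ell+1)}$ be the centered Gaussian
process with covariance
\begin{equation}\label{eq:kernel}
\mathcal K^{(\ell+1)}_{i,j}(\bx,\bx')=\frac{\mf_2^{(\ell)}}{M_\ell}
\sum_{m\in\CM_\ell}\E\Bigl[T_m^{(i,\ell)}\bigl(\CU^{(\ell)}(\bx)\bigr)\,
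T_m^{(j,\ell)}\bigl(\CU^{(\ell)}(\bx')\bigr)\Bigr].
\end{equation}
By \cite[Theorems 1.4 and 1.6]{BDP}, as $C_1,\dots,C_L\to\infty$ the output
channels converge to independent copies of $\CU^{(L+1)}$. The convergence holds
for finite-dimensional distributions if the weights have a finite moment of some
order $q>2$, and in $\mathcal C(\CX,\RE^{\Lambda_{L+1}})$ if also
$q>C_0|\Lambda_0|$.

The process $\CU^{(L+1)}$ is Gaussian and Lipschitz in mean square, so it has a
continuous version under Assumptions~\ref{A:weights} and~\ref{A:arch} alone. By
positive homogeneity, its law depends on the weights only through $\mu$ and
\[
\tau^2:=C_0^{-1}\prod_{\ell=0}^L\bigl(\mf_2^{(\ell)}/M_\ell\bigr).
\]
We denote this law by $\SP_{\mu,\tau}$, and we write $\mu^-$ for the image of
$\mu$ under $t\mapsto-t$.

\begin{theorem}[Gaussian inequivalence]\label{thm:main}
Let Assumptions~\ref{A:weights}--\ref{A:local} hold with $D\ge3$. Suppose that
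two limits $\SP_{\mu,\tau}$ and $\SP_{\tmu,\ttau}$ of the same architecture are
not mutually singular.
\begin{itemize}
\item[(a)] If Assumption~\ref{A:deep} holds, then $\tmu=\mu$ and $\ttau=\tau$.
\item[(b)] If $\mu$ and $\tmu$ have no atoms, then $\tmu\in\{\mu,\mu^-\}$. If in
addition layer $1$ uses max pooling and $|Q_o|\ge2$, then $\tmu=\mu$.
\item[(c)] If $C_0\ge2$ and $\mu$ has no atoms, then $\tmu$ has no atoms.
\end{itemize}
In particular, if $C_0\ge2$ or Assumption~\ref{A:deep} holds, every non-Gaussian
first-layer law gives a limit that is singular with respect to all limits
obtained from Gaussian weights.
\end{theorem}

\begin{remark}[Finite networks]
Suppose that the two limits are singular and that the weights have a moment of
order $q>2$. For each $\varepsilon>0$ there is a test, based on a fixed finite set
of inputs, that distinguishes the two initializations from one output channel of
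one network, with error probabilities below $\varepsilon$ at all large widths.
Indeed, approximate a separating event by a cylinder set. By inner regularity,
the two finite-dimensional marginals give mass more than $1-\varepsilon$ to
disjoint compact sets, hence to disjoint open sets. The portmanteau theorem
concludes.
\end{remark}

\subsection{Weight laws that cannot be distinguished}

The next result shows that $D\ge3$ is necessary in Theorem~\ref{thm:main}, that
$L\ge2$ is necessary in (a), and that neither the absence of atoms nor the
reflection can simply be dropped from (b).

\begin{theorem}[Sharpness]\label{thm:sharp}
Let Assumptions~\ref{A:weights} and~\ref{A:arch} hold, and let $\gamma$ be the
standard Gaussian law.
\begin{itemize}
\item[(a)] For $\beta\ge3$, let $X$ and $Y$ be independent, where $X$ has law
$\frac{x^2+\beta-3}{\beta-2}\,\gamma(dx)$ and $\mathbb P(Y>t)=t^{-\beta}$ for
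$t\ge1$. The law $\mu_\beta$ of $\frac{\beta-2}{\beta}XY$ is symmetric and
non-Gaussian, with unit variance and finite moments of all orders below $\beta$.
If $D\le2$, then $\SP_{\mu_\beta,\tau}=\SP_{\gamma,\tau}$ at every depth.
\item[(b)] If $L=1$ and $\mu,\tmu$ have finite supports that differ by a positive
dilation, then $\SP_{\mu,\tau}$ and $\SP_{\tmu,\ttau}$ are equivalent.
\item[(c)] If $L=1$, the pooling is average pooling or absent, and $\mu,\mu^-$ are
not mutually singular on $\RE\setminus\{0\}$, then $\SP_{\mu,\tau}$ and
$\SP_{\mu^-,\tau}$ are equivalent.
\end{itemize}
\end{theorem}

For example, consider symmetric weights taking the values $-1,0,1$, with mass
$\alpha\in(0,1)$ at zero. With one hidden layer, the limits for different
$\alpha$ are all equivalent. With two hidden layers as in
Theorem~\ref{thm:main}(a), they are pairwise singular.

\begin{remark}[Comparison with earlier work]
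The closest results we know concern the kernel. Hanin \cite{Hanin} points out
that the initial condition of the recursion is not universal. Tsuchida,
Roosta-Khorasani and Gallagher \cite{Tsuchida} show that the arc-cosine kernel of
\cite{ChoSaul} arises for all rotationally invariant weights, and asymptotically
in high dimension for i.i.d.\ weights. These results do not say whether the
kernel determines $\mu$, which is itself weaker than Theorem~\ref{thm:main}.

Several of our tools adapt known ideas. Lemma~\ref{lem:crit} is a standard
necessary condition in the Feldman--H\'ajek theory \cite{Bogachev}, and its use on
small increments is in the spirit of Baxter \cite{Baxter}. The passage from
absolute values of linear forms to homogeneous test functions is familiar from
the theory of zonoids \cite{Schneider,MSS}. Lemma~\ref{lem:three} and
Theorem~\ref{thm:sharp}(a) are norm-weighted analogues of Kotlarski's
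characterization by ratios of three variables \cite{Kotlarski} and of Laha's
example for two \cite{Laha}. Products like those in \eqref{eq:paths} appear in the
neural tangent kernel \cite{Jacot}. Finally, kinks are used to extract the
individual weights of finite ReLU networks in \cite{Carlini,Rolnick}.
\end{remark}

\begin{remark}[Cases not covered]
Assumption~\ref{A:local} excludes fully connected networks with $L\ge2$. For deep
networks with pooling, we do not decide the cases involving atoms other than
Theorem~\ref{thm:main}(c), nor whether the reflection in
Theorem~\ref{thm:main}(b) can occur.
\end{remark}

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sec:crit} introduces the statistics to be used and a criterion for
singularity. Subsection~\ref{sec:ident} shows how a law is recovered from
homogeneous test functions. Theorem~\ref{thm:main} is proved in
Subsections~\ref{sec:nopool} and~\ref{sec:pool}, and Theorem~\ref{thm:sharp} in
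Subsection~\ref{sec:sharp}. We write $\SP=\SP_{\mu,\tau}$ and
$\tP=\SP_{\tmu,\ttau}$, and a tilde marks any object computed with $\tmu$. The
output neuron $o_{L+1}$ is denoted by $*$.

\subsection{Derivatives of the limit and a criterion for singularity}
\label{sec:crit}

Let $w$ have law $\mu^{\otimes D}$ on the space $\Omega_1=\RE^D$. For
$j\in\Lambda_1$, let $\Pi_j\bx=(x_{c,j+m})_{m,c}\in\RE^D$ be the patch at $j$,
padded with zeros. For $\ell=1,\dots,L$, let $I_m$, $m\in\CM_\ell$, be independent
isonormal processes over $L^2(\Omega_\ell)$, defined on a new probability space
$\Omega_{\ell+1}$. Thus each $I_m$ is a linear isometry into a space of centered
Gaussian variables. Writing $T_{i,m}=T^{(i,\ell)}_m$, set
\[
U_j(\bx)=w\cdot\Pi_j\bx\quad(j\in\Lambda_1),\qquad
U_i(\bx)=\sum_{m}I_m\Bigl(T_{i,m}\bigl(U^{(\ell)}(\bx)\bigr)\Bigr)
\quad(i\in\Lambda_{\ell+1}),
\]
where $U^{(\ell)}=(U_k)_{k\in\Lambda_\ell}$. By \eqref{eq:kernel}, the process
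$\tau U^{(L+1)}$ has law $\SP$.

Each $T=T_{i,m}$ is convex and Lipschitz, so it has one-sided directional
derivatives $T'(u;v)$. By induction and dominated convergence, each $U_k$ is
Lipschitz with values in $L^2$, and
\[
V_k(\bz;\bx)=\lim_{\varepsilon\downarrow0}
\varepsilon^{-1}\bigl(U_k(\bz+\varepsilon\bx)-U_k(\bz)\bigr)
\]
exists in $L^2$. We have $V_j(\bz;\bx)=w\cdot\Pi_j\bx$ in the first layer, and
\begin{equation}\label{eq:V}
V_i(\bz;\bx)=\sum_m I_m\Bigl(T'_{i,m}\bigl(U^{(\ell)}(\bz);
V^{(\ell)}(\bz;\bx)\bigr)\Bigr),\qquad i\in\Lambda_{\ell+1}.
\end{equation}

Let $\CH$ be the closure in $L^2(\SP+\tP)$ of the linear span of the point
evaluations. Its elements are centered and jointly Gaussian under each of the two
measures. Since $U$ is positively homogeneous and $\CX$ is a neighbourhood of the
origin, we may evaluate at any input. The directional derivative at $\bz$ along
$\bx$ of the output $*$ is therefore an element of $\CH$. It is represented by
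$\tau V_*(\bz;\bx)$ under $\SP$ and by $\ttau\widetilde V_*(\bz;\bx)$ under $\tP$.

\begin{lemma}\label{lem:crit}
If $\SP$ and $\tP$ are not mutually singular and $\xi_n\to0$ weakly in $\CH$, then
\[
\E_{\SP}\,\xi_n^2-\E_{\tP}\,\xi_n^2\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, the two variances have finite limits
$v\ne\tilde v$. By weak convergence we can extract further, so that the covariance
of $\xi_n$ and $\xi_k$ is at most $2^{-n}$ in absolute value for $k<n$, under both
measures. For centered Gaussian variables,
$\operatorname{Cov}(\xi_n^2,\xi_k^2)=2\operatorname{Cov}(\xi_n,\xi_k)^2$. Hence
$N^{-1}\sum_{n\le N}\xi_n^2$ tends to $v$ in $L^2(\SP)$ and to $\tilde v$ in
$L^2(\tP)$. A subsequence converges almost surely under both measures, which are
therefore singular.
\end{proof}

\subsection{Recovering a law from homogeneous test functions}\label{sec:ident}

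Order the coordinates $(m,c)$ of $\RE^D$ lexicographically, and let $a$ be the
first and $b$ the last. For a function $F$ on $\RE^D$, define the mixed difference
\[
\delta F(y)=F(y)-F(y^a)-F(y^b)+F(y^{ab}),
\]
where the superscripts indicate coordinates that are set to zero. Let $\psi_y(w)$
be the mixed difference of $y\mapsto|w\cdot y|$. It is even in $w$ and vanishes
when $w_aw_b=0$. Let $\GG$ be the set of lines $[w]$ with $w_aw_b\ne0$, each
represented by a unit vector $\theta$ up to sign.

\begin{lemma}\label{lem:dense}
For every finite Borel measure $\lambda$ on $\GG$, the functions $\psi_y$,
$y\in\RE^D$, span a dense subspace of $L^2(\lambda)$.
\end{lemma}

\begin{proof}
Let $g$ be orthogonal to every $\psi_y$, and set
$F(y)=\int|\theta\cdot y|\,g\,d\lambda$. Then $\delta F=0$, so
$\partial_a\partial_bF=0$ in the sense of distributions. For a unit vector
$\theta$, the distribution $\partial_a\partial_b|\theta\cdot y|$ is
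$\theta_a\theta_b$ times the Laplacian of $|\theta\cdot y|$. Consequently
\[
y\longmapsto\int|\theta\cdot y|\,\theta_a\theta_b\,g(\theta)\,\lambda(d\theta)
\]
is harmonic. It grows at most linearly, is even, and vanishes at $0$, so it
vanishes everywhere. An even finite signed measure $\rho$ on the sphere with
$\int|\theta\cdot y|\,d\rho=0$ for all $y$ is zero
\cite[Theorem 3.5.3]{Schneider}. Hence $g=0$.
\end{proof}

For $0<s\le2$, put
\[
\phi_\pm(s)=\int t_\pm^s\,\mu(dt),\qquad \phi=\phi_++\phi_-,\qquad
\chi=\phi_+-\phi_- .
\]
Since $\mu$ is centered with unit variance, $\phi_\pm$ are positive and
continuous, smooth on $(0,2)$, and $\phi(2)=1$. By uniqueness of the Mellin
transform, the values of $\phi_\pm$ on any open interval determine $\mu$. We call
\emph{test function} a bounded Borel function on the sphere, extended to $\RE^D$
by positive homogeneity of degree two, that vanishes when $w_aw_b=0$.

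\begin{lemma}[Three coordinates determine the law]\label{lem:three}
Let $D\ge3$ and $c>0$, and consider the identity
\begin{equation}\label{eq:test}
\int F\,d\mu^{\otimes D}=c\int F\,d\tmu^{\otimes D}.
\end{equation}
\begin{itemize}
\item[(i)] If it holds for all even test functions, then $\tmu\in\{\mu,\mu^-\}$.
\item[(ii)] If it holds for all test functions vanishing on $\{w_b>0\}$, then
$\tmu=\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e$ be a third coordinate, let $s,t,u>0$ have sum $2$, and put
$g=\log(\phi/\tilde\phi)$. In case (i), the functions $|w_a|^s|w_b|^t|w_e|^u$ and
$|w_a|^s|w_b|^{2-s}$ give
\begin{equation}\label{eq:cauchy}
g(s)+g(t)+g(u)=\log c,\qquad g(s)+g(2-s)=\log c .
\end{equation}
Differentiating the first equation with $t$ fixed, we get $g'(s)=g'(u)$ whenever
$s+u<2$. Thus $g(s)=g_0+g_1s$. Comparing the two equations gives $g_0=0$, and
$g(2)=0$ gives $g_1=0$. So $\phi=\tilde\phi$ and $c=1$. Next, the function
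$\sgn(w_aw_b)|w_a|^s|w_b|^t|w_e|^u$ gives
$\chi(s)\chi(t)=\tilde\chi(s)\tilde\chi(t)$ for $s,t\in(0,1)$. Therefore either
$\tilde\chi=\chi$ or $\tilde\chi=-\chi$ on $(0,1)$, which proves (i).

In case (ii), put $g_\pm=\log(\phi_\pm/\tilde\phi_\pm)$. The functions
$(w_a)_\pm^s(w_b)_-^t(w_e)_-^u$ give $g_\pm(s)+g_-(t)+g_-(u)=\log c$, so
$g_+=g_-=g$. Using also $(w_a)_-^s(w_b)_-^{2-s}$, we obtain \eqref{eq:cauchy}
again. Hence $g_\pm=0$.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $w_1,w_2$ be independent with law $\mu$. If
$q(y)=\E(w_1y_1+w_2y_2)_+^2$ is an even function on $\RE^2$, then $\mu=\mu^-$.
\end{lemma}

\begin{proof}
The hypothesis gives $\E[(w_1-tw_2)|w_1-tw_2|]=0$ for all $t$. Differentiating
twice in the sense of distributions, we find
$\int\sgn(u-t)\,\rho(du)=0$ for almost every $t$, where $\rho$ is the finite
signed measure
\[
\rho(B)=\E\bigl[w_2|w_2|\,;\ w_2\ne0,\ w_1/w_2\in B\bigr].
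\]
One more derivative gives $\rho=0$. Thus
$0=\int|u|^s\rho(du)=\phi(s)\chi(2-s)$ for $0<s<2$, and $\chi$ vanishes on $(0,2)$.
\end{proof}

\subsection{Networks without pooling}\label{sec:nopool}

In this subsection Assumption~\ref{A:deep} holds. For $k\to i$, write $I_{k,i}$
for the process $I_m$ with $Q(i,m)=\{k\}$. The directional derivative of the ReLU
is $\sigma'(u;v)=v\one_{\{u>0\}}+v_+\one_{\{u=0\}}$.

Fix a segment $\bz_t=(1-t)\bz_0+t\bz_1$, $t\in[0,1]$, of inputs that all have the
same support. Call a neuron \emph{silent} if these inputs vanish on its receptive
field. Then $U_k(\bz_t)=0$ in $L^2$ if and only if $k$ is silent. This follows by
induction, because a nonzero centered variable has a nonzero positive part. Let
$\theta_k(t,s)$ be the angle in $L^2$ between $U_k(\bz_t)$ and $U_k(\bz_s)$, with
$\theta_k=0$ if $k$ is silent.

Let $f=(f_j)_{j\in\Lambda_1}$ be square integrable functions of $w$, with $f_j=0$
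unless $j$ is silent. Define
\[
B_i(t)=\sum_{j\to i}I_{j,i}(f_j)\quad\text{in layer }2,\qquad
B_i(t)=\sum_{k\to i}I_{k,i}\bigl(\sigma'(U_k(\bz_t);B_k(t))\bigr)
\quad\text{in later layers}.
\]

\begin{lemma}\label{lem:paths}
We have $\E[B_*(t)B_*(s)]=\sum_j\Theta_j(t,s)\,\E f_j^2$, where
\begin{equation}\label{eq:paths}
\Theta_j(t,s)=\sum_{j\to j_2\to\dots\to j_L\to*}\ \prod_{\ell=2}^L
\frac{\pi-\theta_{j_\ell}(t,s)}{2\pi}.
\end{equation}
\end{lemma}

\begin{proof}
We prove the corresponding formula for each neuron $i$ by induction on the layer,
together with two further claims: $B_i(t)$ is uncorrelated with $U_i(\bz_s)$ for
all $s,t$, and $B_i$ is constant in $t$ if $i$ is silent. In layer $2$ these hold
because $f_j\,U_j(\bz_s)_+=0$ for every $j$.

Let $k$ be a neuron of a layer $\ell\ge2$, and put
$Z_k(t)=\sigma'(U_k(\bz_t);B_k(t))$. If $k$ is silent, then $Z_k(t)=(B_k)_+$ and
$U_k(\bz_s)=0$. Otherwise $Z_k(t)=B_k(t)\one_{\{U_k(\bz_t)>0\}}$, and the jointly
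Gaussian processes $B_k$ and $U_k(\bz_\cdot)$ are independent. Two centered
Gaussian variables at angle $\theta$ are both positive with probability
$(\pi-\theta)/2\pi$. In both cases, therefore,
\[
\E[Z_k(t)Z_k(s)]=\frac{\pi-\theta_k(t,s)}{2\pi}\,\E[B_k(t)B_k(s)],\qquad
\E[Z_k(t)\,U_k(\bz_s)_+]=0 .
\]
Summing over $k\to i$ gives the formula and the first claim. The second holds
because a silent neuron is fed only by silent neurons.
\end{proof}

Call $f$ \emph{observable} if there are finitely many inputs $\bx_r$ and numbers
$c_r$ such that $B_*(t)=\sum_rc_rV_*(\bz_t;\bx_r)$ for all $t$, for both weight
laws.

\begin{proposition}\label{prop:incr}
Suppose that $\SP$ and $\tP$ are not mutually singular and that
$\theta_{o_\ell}(0,1)>0$ for some $2\le\ell\le L$. There are numbers
$\beta_j,\tilde\beta_j\ge0$, with $\beta_o>0$, such that every observable $f$
satisfies
\begin{equation}\label{eq:beta}
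\tau^2\sum_j\beta_j\int f_j^2\,d\mu^{\otimes D}
=\ttau^2\sum_j\tilde\beta_j\int f_j^2\,d\tmu^{\otimes D}.
\end{equation}
If the angles in layers $2,\dots,L$ are the same for both laws, then
$\tilde\beta_j=\beta_j$ for all $j$.
\end{proposition}

\begin{proof}
If $k$ is not silent, the curve $t\mapsto U_k(\bz_t)$ is Lipschitz and does not
vanish, so $\theta_k(t,s)\le C|t-s|$. By the triangle inequality for angles,
$\Theta_j$ and $\widetilde\Theta_j$ are Lipschitz in each variable. By the same
inequality, for each $n$ there are $t_n,s_n$ with $s_n-t_n=1/n$ and
$\theta_{o_\ell}(t_n,s_n)\ge\theta_{o_\ell}(0,1)/n$. Note that $\Theta_j(t,t)$ does
not depend on $t$. Pass to a subsequence along which the limits
\[
\beta_j=\lim_n2n\bigl(\Theta_j(t_n,t_n)-\Theta_j(t_n,s_n)\bigr)
\]
and their analogues $\tilde\beta_j$ exist. Every path in \eqref{eq:paths} makes a
nonnegative contribution, and the path of Assumption~\ref{A:local} gives
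$\beta_o\ge2^{2-L}\theta_{o_\ell}(0,1)/\pi>0$.

If $f$ is observable, there is $\eta_t\in\CH$ represented by $\tau B_*(t)$ under
$\SP$ and by $\ttau\widetilde B_*(t)$ under $\tP$. Put
$\xi_n=\sqrt n\,(\eta_{s_n}-\eta_{t_n})$. By Lemma~\ref{lem:paths}, the two
variances of $\xi_n$ converge to the two sides of \eqref{eq:beta}. Moreover
$\langle\xi_n,\eta_t\rangle_\CH=O(n^{-1/2})$ for each $t$. The sequence $\xi_n$ is
bounded and lies in the span of the $\eta_t$, so it tends to $0$ weakly.
Lemma~\ref{lem:crit} now gives \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\ell,p,p',S$ be as in Assumption~\ref{A:deep}, and note that
$p,p'\notin R(o)$. Let $\be_p$ be the input equal to $1$ in the first channel of
pixel $p$ and to $0$ elsewhere.

\emph{Step 1: a positive angle.} The variables $U_{o_\ell}(\be_p)$ and
$U_{o_\ell}(\be_{p'})$ are nonzero. We claim that they are not positive multiples
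of each other. Suppose $U_i(\be_p)=\lambda U_i(\be_{p'})\ne0$ with $\lambda>0$, for
a neuron $i$ beyond the first layer. Choose $k\to i$ with $p\in R(k)$. Then
$U_k(\be_p)_+=\lambda U_k(\be_{p'})_+\ne0$. If $k\in\Lambda_1$, this is impossible,
since $R(k)$ cannot contain both pixels. Otherwise the symmetry of centered
Gaussian vectors gives $U_k(\be_p)=\lambda U_k(\be_{p'})\ne0$, and we descend one
layer. The claim follows.

By continuity, Proposition~\ref{prop:incr} applies to any segment of the above
kind whose endpoints are close enough to $\be_p$ and $\be_{p'}$.

\emph{Step 2: the law up to reflection.} Take such a segment that vanishes on
$R(o)$ and has all other entries positive. By Assumption~\ref{A:local}, $o$ is the
only silent hidden neuron. In particular the recursion \eqref{eq:V} is linear in
$V^{(\ell)}$ from layer $2$ on.

For $y\in\RE^D$, let $\bx_y$ be the input supported on $R(o)$ with
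$\Pi_o\bx_y=y$. We apply the mixed difference in $y$ to the first-layer terms
$\sigma'(w\cdot\Pi_j\bz_t;\,w\cdot\Pi_j\bx_y)$. If $j>o$, then $R(j)$ misses the
first pixel of $R(o)$, and if $j<o$ it misses the last. So for $j\ne o$ the term is
independent of $y_a$ or of $y_b$, and its mixed difference vanishes. For $j=o$ the
term is $(w\cdot y)_+$, with mixed difference $\psi_y/2$.

It follows that $f$ is observable whenever $f_o$ is a linear combination of the
$\psi_y$ and $f_j=0$ for $j\ne o$. Define a nonzero measure on $\GG$ by
$\nu(B)=\E[\|w\|^2;\,[w]\in B]$. Then \eqref{eq:beta} says that
$\int g^2d\nu=c\int g^2d\tilde\nu$ for all $g$ in the span of the $\psi_y$, where
$c=\ttau^2\tilde\beta_o/(\tau^2\beta_o)$. Lemma~\ref{lem:dense}, applied to
$\nu+\tilde\nu$, gives $\nu=c\tilde\nu$, and in particular $c>0$. This is
\eqref{eq:test} for all even test functions. Hence $\tmu\in\{\mu,\mu^-\}$.

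\emph{Step 3: the sign and the scale.} Now take a segment as in Step 1 consisting
of positive combinations of $\be_p$ and $\be_{p'}$. No patch contains both pixels.
So, for $i\in\Lambda_2$, the covariance of $t\mapsto U_i(\bz_t)$ depends on $\mu$
only through the factor $\phi_+(2)$. By homogeneity the same holds in later
layers. The angles do not depend on $\mu$, and $\tilde\beta_j=\beta_j$.

Let $\bx$ take the values $y_1,y_2$ at two fixed entries located in $S$, and vanish
elsewhere. Every first-layer neuron whose receptive field meets $S$ is silent.
Hence $f_j=(w\cdot\Pi_j\bx)_+$ is observable, with $B_*(t)=V_*(\bz_t;\bx)$. With $q$
as in Lemma~\ref{lem:sym},
\[
\Phi(y):=\sum_j\beta_j\,\E f_j^2=b_1\,q(y_1,0)+b_2\,q(0,y_2)+b_3\,q(y_1,y_2),
\]
where $b_1,b_2\ge0$ and $b_3\ge\beta_o>0$.

If $\tmu=\mu$, then \eqref{eq:beta} gives $\ttau=\tau$. If $\tmu=\mu^-$, it gives
$\tau^2\Phi(y)=\ttau^2\Phi(-y)$ for all $y$. Using this at $y$ and $-y$, we see that
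$\ttau=\tau$ and that $\Phi$ is even. Taking $y_2=0$ shows that $q$ is even on the
coordinate axes, and then $b_3>0$ shows that $q$ is even. By Lemma~\ref{lem:sym},
$\tmu=\mu^-=\mu$.
\end{proof}

\subsection{Networks with pooling}\label{sec:pool}

Pooling raises two difficulties. Neurons in a window may be tied, and a neuron may
never attain the maximum of its window. We begin with inputs for which the second
difficulty does not arise. Say that $k$ \emph{sees} $p$ if $p\in R(k)$.

\begin{lemma}[Single-pixel inputs]\label{lem:pixel}
Let $\bz\ne0$ be supported on one pixel $p$, and let $1\le\ell\le L$. For every
$k\in\Lambda_\ell$ that sees $p$, the event
\[
G_k=\bigl\{U_k(\bz)>0,\ \ U_j(\bz)<0\text{ for all other }j\in\Lambda_\ell
\text{ that see }p\bigr\}
\]
has positive probability. If $\ell\ge2$, the variables $U_j(\bz)$ of the neurons
$j\in\Lambda_\ell$ that see $p$ form a nondegenerate Gaussian vector.
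\end{lemma}

\begin{proof}
Neurons that do not see $p$ vanish at $\bz$. In the first layer the others involve
disjoint sets of coordinates of $w$. They are independent, centered and nonzero,
so $G_k$ has positive probability.

Assume this in layer $\ell$, and consider a combination of neurons of layer
$\ell+1$ that see $p$, with a coefficient $c_{i_0}\ne0$. We have
\begin{equation}\label{eq:comb}
\E\Bigl(\sum_ic_iU_i(\bz)\Bigr)^2
=\sum_m\E\Bigl(\sum_ic_i\,T_{i,m}\bigl(U^{(\ell)}(\bz)\bigr)\Bigr)^2 .
\end{equation}
Choose $m$ and $k\in Q(i_0,m)$ such that $k$ sees $p$. For this $m$ the sets
$Q(i,m)$ are disjoint, so on $G_k$ the inner sum reduces to the nonzero term
$i=i_0$. This proves nondegeneracy in layer $\ell+1$, which implies the claim about
$G_k$ in that layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\bz\ne0$ and $\bx$ be supported on the same pixel $p\in R(o)$, and put
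$J_k=V_k(\bz;\bx)+V_k(\bz;-\bx)$. Neurons that do not see $p$ vanish together with
these derivatives, so we regard each $T_{i,m}$ as a function of the remaining
coordinates. For $\ell\ge2$ it is almost surely differentiable at
$U^{(\ell)}(\bz)$, by Lemma~\ref{lem:pixel}. Thus
\[
J_i=\sum_mI_m\bigl(\nabla T_{i,m}(U^{(\ell)}(\bz))\cdot J^{(\ell)}\bigr),
\qquad i\in\Lambda_{\ell+1},\ \ell\ge2 .
\]
For $i=o_{\ell+1}$, one of the arguments is a positive multiple of $J_{o_\ell}$ on
$G_{o_\ell}$. A nonzero centered Gaussian variable is almost surely nonzero, so
$J_{o_2}\ne0$ implies $J_*\ne0$. On the other hand, $J^{(2)}=0$ implies $J_*=0$.

Since $\mu$ has no atoms, the first-layer neurons that see $p$ take almost surely
nonzero and distinct values. So the maps of layer $1$ are differentiable as well,
and $J_*=0$.

Suppose that $\tmu$ has an atom at $s$, and let $\bx$ have colour $(1,0,\dots,0)$.
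If $s\ne0$, give $\bz$ the colour $(1,-1,0,\dots,0)$, and consider the event that
all coordinates of $w$ equal $s$. If $s=0$, give $\bz$ the colour
$(0,1,0,\dots,0)$, and consider the event that $w$ vanishes in the second channel
and is positive in the first. In both cases the event has positive probability,
and on it $\widetilde U^{(1)}(\bz)=0$ while $v=\widetilde V^{(1)}(\bz;\bx)$ has
$v_o\ne0$. For the map $T$ with window $Q_o$ we then have
$T'(0;v)+T'(0;-v)=T(v)+T(-v)>0$. Hence $\widetilde J_{o_2}\ne0$ and
$\widetilde J_*\ne0$. The same element of $\CH$ is almost surely zero under $\SP$
and almost surely nonzero under $\tP$, a contradiction.
\end{proof}

We turn to part (b). Call an input \emph{admissible} if it vanishes on $R(o)$ and
its other entries are positive and linearly independent over $\mathbb Q$.

\begin{lemma}[Absence of ties]\label{lem:ties}
Let $\mu$ have no atoms, let $\bz$ be admissible, and let $1\le\ell\le L$. Every
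nontrivial rational combination of the $U_k(\bz)$, $k\in\Lambda_\ell$, with $o$
omitted if $\ell=1$, is almost surely nonzero.
\end{lemma}

\begin{proof}
For $\ell=1$ the combination is $w\cdot\sum_jc_j\Pi_j\bz$. If $c_{j_0}\ne0$,
Assumption~\ref{A:local} provides $m$ with $j_0+m\in\Lambda_0\setminus R(o)$. The
coordinate $(m,1)$ of $\sum_jc_j\Pi_j\bz$ is a nontrivial rational combination of
the nonzero entries of $\bz$, so it is nonzero. The claim follows because
hyperplanes are $\mu^{\otimes D}$-null.

In layer $\ell+1$ the combination is Gaussian, and it suffices to show that
\eqref{eq:comb} is positive. If $c_{i_0}\ne0$, Assumption~\ref{A:local} provides
$m$ and $k\in Q(i_0,m)$ with $k\ne o$. The event $\{U_k(\bz)>0\}$ has positive
probability. On it, the inner sum in \eqref{eq:comb} equals one of finitely many
rational combinations of the variables of layer $\ell$. These are nontrivial,
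because the term $i_0$ is nonzero and the sets $Q(i,m)$ are disjoint. By induction,
the inner sum is almost surely nonzero on this event.
\end{proof}

If layer $1$ uses max pooling, set
\[
E_\bz=\{w:\ w\cdot\Pi_j\bz<0\text{ for all }j\in Q_o\setminus\{o\}\},
\]
and otherwise set $E_\bz=\RE^D$. For admissible $\bz$, this cone contains the open
negative orthant. As before, $\bx_y$ is the input supported on $R(o)$ with
$\Pi_o\bx_y=y$.

\begin{proposition}[Propagation of the kink]\label{prop:kink}
Let $\mu$ have no atoms and let $\bz$ be admissible. There are a bounded linear map
$\CA:L^2(\Omega_1)\to L^2(\Omega_{L+1})$, a finite-dimensional subspace
$H_0\subset L^2(\Omega_1)$ and a number $\Theta\ge0$ such that
\begin{gather}
V_*(\bz;\bx_y)+V_*(\bz;-\bx_y)=\CA\bigl(\one_{E_\bz}|w\cdot y|\bigr)
\quad\text{for all }y\in\RE^D,\label{eq:kink}\\
\|\CA f\|^2=\Theta\|f\|^2\quad\text{for all }f\perp H_0 .\label{eq:iso}
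\end{gather}
We have $\Theta>0$ if $L=1$. We also have $\Theta>0$ if $\bz$ is close enough to a
given nonzero input supported on one pixel of $R(o_2)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ties}, every $T_{i,m}$ is almost surely differentiable at
$U^{(\ell)}(\bz)$, except for those with window $Q_o$. For these, since
$U_o(\bz)=0$ and there are no other ties,
\[
T'(U^{(1)}(\bz);v)+T'(U^{(1)}(\bz);-v)=\kappa\,\one_{E_\bz}|v_o| ,
\]
where $\kappa=1$ for max pooling and $\kappa=1/|Q_o|$ for average pooling. Given
$f$, define $\CA f=F_*$, where
\[
F_i=\kappa\!\!\sum_{m:\,Q(i,m)=Q_o}\!\!I_m(f)\quad(i\in\Lambda_2),\qquad
F_i=\sum_mI_m\bigl(\nabla T_{i,m}(U^{(\ell)}(\bz))\cdot F^{(\ell)}\bigr)
\quad(i\in\Lambda_{\ell+1},\ \ell\ge2).
\]
The gradients are bounded, so $\CA$ is bounded, and \eqref{eq:kink} follows from
\eqref{eq:V}.

Let $H_0$ be the span of the variables $T_{i,m}(U^{(1)}(\bz))$, and let
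$f\perp H_0$. We claim that, for $\ell\ge2$, the Gaussian vector $F^{(\ell)}$ is
independent of $U^{(\ell)}(\bz)$ and has covariance $\|f\|^2\Sigma^{(\ell)}$, where
$\Sigma^{(\ell)}$ has nonnegative entries and does not depend on $f$. This is clear
for $\ell=2$, and $\Sigma^{(2)}_{o_2o_2}=\kappa^2$. If it holds for $\ell$, then
$\nabla T_{i,m}(U^{(\ell)}(\bz))\cdot F^{(\ell)}$ is orthogonal to every square
integrable function of $U^{(\ell)}(\bz)$. So the jointly Gaussian vectors
$F^{(\ell+1)}$ and $U^{(\ell+1)}(\bz)$ are uncorrelated, and
\[
\Sigma^{(\ell+1)}_{ij}=\sum_m\sum_{k,k'}\Sigma^{(\ell)}_{kk'}\,
\E\Bigl[\partial_kT_{i,m}\bigl(U^{(\ell)}(\bz)\bigr)\,
\partial_{k'}T_{j,m}\bigl(U^{(\ell)}(\bz)\bigr)\Bigr].
\]
All terms are nonnegative. This proves the claim, and \eqref{eq:iso} with
$\Theta=\Sigma^{(L+1)}_{**}$.

Keeping only the terms along the path $(o_\ell)$, we see that $\Theta>0$ provided
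that, for each $2\le\ell\le L$, the event
\[
\bigl\{U_{o_\ell}(\bz)>0,\ \ U_{o_\ell}(\bz)>U_k(\bz)
\text{ for all other }k\in\Lambda_\ell\bigr\}
\]
has positive probability. By Lemma~\ref{lem:pixel} this holds for a nonzero input
supported on one pixel of $R(o_2)$. The inequalities are strict and $U^{(\ell)}$ is
continuous in $L^2$, so it also holds for nearby inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $L\ge2$, then $R(o_2)$ has a pixel outside $R(o)$. Hence, for every $L$, there
is an admissible $\bz$ with $\Theta,\widetilde\Theta>0$. For any such $\bz$, define
a measure on $\GG$ by
\[
\nu_\bz(B)=\E\bigl[\|w\|^2\one_{E_\bz};\,[w]\in B\bigr].
\]
It is nonzero and has no atoms, and the same holds for $\tilde\nu_\bz$. Put
$\lambda=\nu_\bz+\tilde\nu_\bz$. For $g\in L^2(\lambda)$, set
$\hat g(w)=\one_{E_\bz}(w)\|w\|\,g([w])$, so that $\E\hat g^2=\int g^2d\nu_\bz$.

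If $g$ is in the span of the $\psi_y$, then \eqref{eq:kink} provides
$\xi(g)\in\CH$, represented by $\tau\CA\hat g$ under $\SP$ and by
$\ttau\widetilde\CA\hat g$ under $\tP$. By Lemma~\ref{lem:dense}, $\xi$ extends to
a bounded linear map $L^2(\lambda)\to\CH$ with the same representations.

Let $B\subset\GG$ be a Borel set. Since $\lambda$ has no atoms, there is an
orthogonal sequence $g_n$ in $L^2(\lambda)$ with $|g_n|=\one_B$. It tends to zero
weakly, and so do $\xi(g_n)$ and $\hat g_n$. The projection of $\hat g_n$ on $H_0$
therefore tends to zero in norm. By \eqref{eq:iso},
\[
\E_{\SP}\,\xi(g_n)^2\to\tau^2\Theta\,\nu_\bz(B),\qquad
\E_{\tP}\,\xi(g_n)^2\to\ttau^2\widetilde\Theta\,\tilde\nu_\bz(B).
\]
Lemma~\ref{lem:crit} gives $\nu_\bz=c_\bz\tilde\nu_\bz$ for a constant
$c_\bz>0$. If $E_\bz=\RE^D$, Lemma~\ref{lem:three}(i) concludes.

There remains the case of max pooling with $|Q_o|\ge2$. Here
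$E_\bz\cap(-E_\bz)=\emptyset$, so every test function $F$ agrees on $E_\bz$ with an
even one. Hence
\begin{equation}\label{eq:cone}
\int_{E_\bz}F\,d\mu^{\otimes D}=c_\bz\int_{E_\bz}F\,d\tmu^{\otimes D}.
\end{equation}
Order the entries located in $R(o_2)\setminus R(o)$ by pixel and then by channel.
Choose admissible inputs $\bz_n$ in which each of these entries is at least $n$
times the preceding one, the last one tends to $1$, and all other entries of
$\bz_n$ tend to $0$. By Proposition~\ref{prop:kink}, \eqref{eq:cone} holds for
$\bz=\bz_n$ and all large $n$.

Every $j\in Q_o\setminus\{o\}$ satisfies $j>o$ and $j+\CM_0\subset R(o_2)$. So the
last coordinate of $\Pi_j\bz_n$ is located outside $R(o)$ and dominates the others.
It follows that $\one_{E_{\bz_n}}\to\one_{\{w_b<0\}}$ on $\{w_b\ne0\}$. Taking
$F=\|w\|^2\one_{\{w_aw_b\ne0\}}$ shows that $c_{\bz_n}$ tends to a limit in
$(0,\infty)$. Dominated convergence in \eqref{eq:cone} now gives the hypothesis of
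Lemma~\ref{lem:three}(ii). Thus $\tmu=\mu$.
\end{proof}

\subsection{Indistinguishable limits}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $\phi_\gamma(s)=\int|t|^s\gamma(dt)$, so that
$\phi_\gamma(s+2)=(s+1)\phi_\gamma(s)$. For $0<\operatorname{Re}s<\beta$,
\[
\E|X|^s=\frac{\beta-2+s}{\beta-2}\,\phi_\gamma(s),\qquad
\E Y^s=\frac{\beta}{\beta-s}.
\]
The absolute moments of $\mu_\beta$ are therefore
\[
\phi(s)=\Bigl(\frac{\beta-2}{\beta}\Bigr)^{s-1}\,
\frac{\beta-2+s}{\beta-s}\,\phi_\gamma(s).
\]
Thus $\phi(2)=1$, the moment of order $\beta$ is infinite, and
$\phi(s)\phi(2-s)=\phi_\gamma(s)\phi_\gamma(2-s)$ for $\operatorname{Re}s=1$.

Let $F\ge0$ be positively homogeneous of degree two on $\RE^2$, and let $\bar F$ be
its average over sign changes of the coordinates. If $w_1,w_2$ are independent with
a common symmetric law without atoms, then
\[
\E F(w_1,w_2)=\int\bar F(e^{r/2},e^{-r/2})\,\rho(dr),\qquad
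\rho(B)=\E\bigl[|w_1w_2|;\ \log|w_1/w_2|\in B\bigr].
\]
The Fourier transform of $\rho$ at $t$ is
$\phi(1+\mathrm it)\phi(1-\mathrm it)$, which is the same for $\mu_\beta$ and
$\gamma$. So $\E F$ is the same for both laws. When $D\le2$, every entry of
$\mathcal K^{(2)}$ is of the form $\E F$, and $\mathcal K^{(2)}$ determines the
later kernels.

(b) Let $S_\mu$ be the support of $\mu$. Then
\[
\tau U_i(\bx)=\sum_m\sum_{v\in S_\mu^D}g_{m,v}\,
T_{i,m}\bigl((v\cdot\Pi_j\bx)_{j\in\Lambda_1}\bigr),\qquad
g_{m,v}=\tau I_m(\one_{\{w=v\}}).
\]
The coefficients $g_{m,v}$ are finitely many independent nondegenerate Gaussian
variables. By homogeneity, the second process has the same expansion with other
positive variances. The two laws are images of equivalent measures under one map.

(c) The measure $\lambda=\mu\wedge\mu^-$ is symmetric and charges
$\RE\setminus\{0\}$. By symmetry,
\[
\int w_k\,(w\cdot y)_+\,d\lambda^{\otimes D}=c\,y_k
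\]
for a constant $c>0$. Set
$g_k=c^{-1}w_k\,d\lambda^{\otimes D}/d\mu^{\otimes D}\in L^2(\Omega_1)$. Then
$\langle g_k,(w\cdot y)_+\rangle=y_k$, and hence
$\langle g_k,w_j\rangle=2\delta_{kj}$. The operator
\[
\mathcal Rf=f-\sum_k\langle g_k,f\rangle\,w_k
\]
is therefore an involution, and it maps $(w\cdot y)_+$ to $(-w\cdot y)_+$. It
preserves the finite-dimensional span of the $g_k$ and $w_k$, and it is the
identity on the orthogonal complement of that span. So $I_m\circ\mathcal R$ is
obtained from $I_m$ by an invertible linear change of finitely many independent
Gaussian coordinates, and the two have equivalent laws. Since the pooling is
linear, replacing every $I_m$ by $I_m\circ\mathcal R$ turns $\tau U^{(2)}(\bx)$
into $\tau U^{(2)}(-\bx)$, whose law is $\SP_{\mu^-,\tau}$.
\end{proof}

\end{document}
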